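# On Two Index Theorems for Bandit Problems: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Banks and Sundaram (1991) state two index theorems for Bandits with finitely many independent arms, bounded expected rewards and geometric discounting. Their main theorem, on switching costs, is false: with two or more arms it fails whenever the discount factor and some switching cost are positive. We give a short proof of a part that survives: if the arm in use has the highest index, it is optimal, and every optimal arm shares that index. Without switching costs, the same argument proves the Gittins–Jones Theorem on general state spaces, and with it their second theorem, on arms that may fail in use, at full strength.

## 1. Introduction and Summary

This paper re-examines the two theorems of Banks and Sundaram (1991), hereafter BS. Both concern Bandits with finitely many independent arms, bounded expected rewards and geometric discounting. Their Theorem 1 asserts that, when leaving an arm is costly, the optimal arms are those that maximize a modified Gittins index. Their Theorem 2 asserts that an index characterizes the optimal arms when an arm may fail while in use.

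**Theorem 1 of BS is false, so we cannot offer a proof of it at full strength.** Banks and Sundaram (1994) themselves later showed that no index is optimal in general under switching costs, and that conclusion is due to them. In section 3, we give an example with a single unknown arm. It refutes the 1991 statement for two or more arms, any positive discount factor and any non-zero vector of costs. With three or more arms, it also rules out every other index of the same form.

We then prove the assertion, apart from ties, at the states where the arm in use has the highest index (Theorem 1′). The closest earlier work is Asawa and Teneketzis (1996), who partially characterize optimal strategies by means of a continuation index and a switching index; see also Niño-Mora (2008). After a change of variables, these are the indices of BS, and we claim no priority for the statement of Theorem 1′.

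Our main contribution is the method of proof. It appears first in section 2, where it gives the theorem of Gittins and Jones (1974). Section 4 deduces Theorem 2 of BS. We fix one terminal reward, write down one upper bound for the value function, and check it in two lines. Whittle's (1980, 1982) proof, which BS follow, differentiates the one-armed values in the terminal reward and integrates their product. Weber's (1992) constructs prevailing charges and compares their interleavings under arbitrary strategies. Tsitsiklis's (1994) is an induction on a finite set of states. None of these devices is needed here.[^1]

[^1]: Two ingredients are borrowed. Running the best arm until its index falls below its starting level goes back to Gittins and Jones (1974). Bounding the value by one-armed stopping values at a fixed terminal reward is in the spirit of Tsitsiklis (1986). We have not found the bound (2.4) or its verification in the literature. Scully and Terenin (2025, Appendix A.3) survey the known proofs.

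## 2. Bandit Problems: The Framework

Subsection 2.1 fixes notation, subsection 2.2 recalls the optimality equation, and subsection 2.3 proves the Gittins–Jones Theorem.

### 2.1. Notation and Definitions

There are $K$ arms, and the discount factor is $\delta\in[0,1)$. Arm $k$ has a state $x_k$ in a measurable space. When the principal plays it, she receives the expected reward $r_k(x_k)$, and $x_k$ moves according to a Markov kernel $P_k$. The other arms do not move. Each $r_k$, like every function of the state below, is bounded and measurable.

In BS, $x_k$ is the belief $G_k$ about arm $k$, $r_k(G_k)$ is the mean reward under that belief, and $P_k$ gives the law of the posterior.[^2]

We regard functions of $x_k$ as functions of $x=(x_1,\dots,x_K)$, and let $P_k$ act on the $k$-th coordinate. By Fubini's Theorem, kernels that act on different coordinates commute. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

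[^2]: This is the standard Markovian form of the Bayesian problem, in which BS prove their theorems. See Berry and Fristedt (1985, Ch. 2).

### 2.2. Optimal Strategies

Let $L_kf=r_k+\delta P_kf$. By discounted dynamic programming (Blackwell, 1965), the value function $V$ is the unique bounded solution of

$$V=\max_k L_kV. \tag{2.1}$$

Here $L_kV(x)$ is the best payoff among strategies that begin with arm $k$. That arm is ***optimal*** at $x$ if $L_kV(x)=V(x)$. We use no other outside result.

### 2.3. The Dynamic Allocation Index

Let $V_k(\cdot\,;m)$ be the value of playing arm $k$ alone, with the option of stopping for a terminal reward $m$. It is the unique bounded solution of $V_k=\max\{m,L_kV_k\}$. The ***index*** of arm $k$ is

$$\mu_k(x_k)=\inf\{m\mid V_k(x_k;m)=m\}.$$

Raising $m$ by $\varepsilon>0$ raises $V_k$ by an amount between $0$ and $\varepsilon$. It therefore lowers $L_kV_k-m$ by an amount between $(1-\delta)\varepsilon$ and $\varepsilon$. So this difference is continuous and strictly decreasing in $m$, with a single zero, and

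$$L_kV_k(x_k;m)-m\ \text{ has the sign of }\ \mu_k(x_k)-m. \tag{2.2}$$

**Theorem 0** (Gittins and Jones, 1974). *At every state $x$, the optimal arms are exactly those that maximize $\mu_k(x_k)$.*

The idea is to play a best arm until its index drops, and to compensate the principal for keeping the other arms waiting. The compensated payoff bounds $V$ from above. At the starting state, the compensation is zero.

**Proof.** Fix a state $x^*$, and label as arm 1 any arm of highest index there. Subtracting $(1-\delta)m$ from all rewards lowers $V$, each $L_kV$ and each index by $m$. We may therefore assume that $\mu_1(x_1^*)=0$.

*Step 1: The other arms.* Let $q_k=L_kV_k(\cdot\,;0)$. Then $q_k=L_kq_k^+$, and by (2.2), $q_k$ has the sign of $\mu_k$. Put $S=\sum_{k\ne1}q_k^+$. This function does not depend on $x_1$, and $S(x^*)=0$. For $k\neq1$,

$$L_kS=q_k+\delta(S-q_k^+)\le S-q_k^-. \tag{2.3}$$

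*Step 2: The bound.* Let $C=\{x\mid q_1(x_1)\ge0\}$, which contains $x^*$. Starting from $x$, play only arm 1. Let $x(t)$ be the state at time $t$, and let $\tau$ be the first $t\ge0$ with $x(t)\notin C$. Define

$$Bf(x)=E\big[\delta^\tau f(x(\tau))\big],\qquad b=E[\delta^\tau],$$

where the integrands are zero if $\tau=\infty$. Off $C$, we have $Bf=f$ and $b=1$. On $C$, we have $b\le\delta$ and, by the Markov property, $\delta P_1Bf=Bf$ and $\delta P_1b=b$. The kernel $B$ acts only on the first coordinate. So for $k\ne1$ it commutes with $P_k$, and $Br_k=br_k$. Now set

$$F=q_1^++BV+(1-b)S. \tag{2.4}$$

Off $C$, $F=V$. On $C$,

$$L_1F=q_1+BV+(\delta-b)S=F-(1-\delta)S, \tag{2.5}$$

$$L_kF=\delta q_1^++BL_kV+(1-b)L_kS\le F-(1-b)q_k^-\qquad(k\ne1). \tag{2.6}$$

The equality in (2.6) comes from writing $r_k=Br_k+(1-b)r_k$. The inequality uses $L_kV\le V$ and (2.3).

*Step 3: Comparison.* Let $d=\sup(V-F)$. On $C$, (2.1), (2.5) and (2.6) give

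$$V-F\le\max_k(L_kV-L_kF)\le\delta d.$$

Off $C$, $V-F=0$. Hence $d\le\max\{\delta d,0\}$, which forces $d\le 0$. Thus $V\le F$ everywhere.

*Step 4: Conclusion.* We have $q_1^+=r_1+\delta P_1q_1^+$ on $C$, and $q_1^+=0$ off $C$. Iterating gives $q_1^+=E\sum_{t<\tau}\delta^tr_1(x_1(t))$. So $q_1^++BV$ is the payoff from playing arm 1 until $\tau$ and optimally afterwards. At $x^*$ this strategy begins with arm 1, and $S=0$. Therefore, at $x^*$,

$$V\le F=q_1^++BV\le L_1V\le V,$$

and arm 1 is optimal. If $\mu_k(x_k^*)<0$, then $q_k^-(x_k^*)>0$, and (2.6) gives $L_kV\le L_kF<F=V$ at $x^*$. So such an arm is not optimal. □

## 3. Bandit Problems with Switching Costs

Suppose now, as in BS, that the principal pays $c_j\ge0$ whenever she leaves arm $j$. Subsection 3.1 gives the optimality equation, and subsection 3.2 solves an example. Subsection 3.3 uses the example to refute Theorem 1 of BS. Subsection 3.4 proves the corrected statement.

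### 3.1. The Optimality Equation

A state is now a pair $(x,j)$, where $j$ is the ***arm in use***, that is, the arm played in the previous period. Throughout this section,

$$L_kf(x,j)=r_k(x_k)-c_j\mathbf 1\{k\ne j\}+\delta P_kf(x,k). \tag{3.1}$$

With these operators, $V$ again solves (2.1), and optimal arms are defined as before.

### 3.2. An Example

Let $\delta\in(0,1)$ and $c_1>0$, the other costs being arbitrary. Say that an arm is ***worth*** $a$ if it pays $(1-\delta)a$ every time it is played. The arms are as follows.

- Arm 1 is in use, and is known to be worth $0$.
- Arm 2 is worth either $h=2c_1+c_2-\delta c_1/2$ or $-c_2$, with equal probabilities. One play reveals which.
- Every other arm is known to be worth $z$.

In Case I, $K\ge2$ and $z=0$. In Case II, $K\ge3$ and $z=c_1$.

Once arm 2 has been played, nothing remains to be learned. The principal then either keeps it forever or moves at once to a best arm and stays there. Her continuation value is $h$ after good news and $z-c_2$ after bad news. So playing arm 2 yields, before the cost of switching to it,

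$$\pi(z)=\tfrac12h+\tfrac12\big[-(1-\delta)c_2+\delta(z-c_2)\big]=c_1+\tfrac{\delta}{4}(2z-c_1). \tag{3.2}$$

In both cases $\pi(z)>z\ge0$. Until arm 2 is tried, no period pays more than $(1-\delta)z$. A switch to an arm $k\ge3$ thus yields at most $(1-\delta)z+\delta\pi(z)-c_1$, which is strictly less than the payoff $\pi(z)-c_1$ from switching to arm 2. Staying with arm 1 leaves the state unchanged. The value at the initial state therefore satisfies

$$V=\max\{\delta V,\ \pi(z)-c_1\}.$$

In Case I, $\pi(z)-c_1=-\delta c_1/4<0$, so **arm 1 is the only optimal arm**. In Case II, $\pi(z)-c_1=\delta c_1/4>0$, so **arm 2 is the only optimal arm**.

This gives a short proof of a form of the impossibility theorem of Banks and Sundaram (1994).

**Proposition 1.** *Let $K\ge3$ and $\delta\in(0,1)$, and let some switching cost be positive. There are no functions $\nu_k(G_k,j)$ whose maximizers over $k$ are optimal at every state $(G,j)$, even if the functions may depend on $\delta$ and on all the costs.*

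**Proof.** Label the arms so that $c_1>0$. The numbers $\nu_1(G_1,1)$ and $\nu_2(G_2,1)$ are the same in both cases. Case I requires the first to be strictly larger, and Case II requires the second to be. □

### 3.3. The Modified Index

BS define their index by

$$V_k(x_k,j;m)=\max\{m-c_j,\ L_kV_k(x_k,j;m)\},$$

$$\mu_k(x_k,j)=\inf\{m\mid V_k(x_k,j;m)=m-c_j\}.$$

The argument for (2.2) applies unchanged, and shows that

$$L_kV_k(x_k,j;m)-(m-c_j)\ \text{ has the sign of }\ \mu_k(x_k,j)-m. \tag{3.3}$$

Their Theorem 1 asserts that the optimal arms at $(x,j)$ are the maximizers of $\mu_k(x_k,j)$.

**Proposition 2.** *Fix $K\ge2$, $\delta\in[0,1)$ and the costs. Theorem 1 of BS holds for all priors if and only if $\delta=0$ or all costs are zero. In every other case there is a state at which the only optimal arm does not maximize the modified index.*

**Proof.** If all costs are zero, the assertion is Theorem 0. If $\delta=0$, it holds because $\mu_k(x_k,j)=L_kV(x,j)+c_j$.

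Otherwise, label the arms so that $c_1>0$, and take Case I, where arm 1 is the only optimal arm. Since $V_1(G_1,1;m)=(m-c_1)^+$, we have $\mu_1(G_1,1)=c_1$. Now consider the stopping problem for arm 2 with $m=c_1$. The continuation value is $h$ after good news and $c_1-c_2$ after bad news. By the calculation in (3.2),

$$L_2V_2(G_2,1;c_1)=\pi(c_1)-c_1=\delta c_1/4>0.$$

By (3.3), $\mu_2(G_2,1)>c_1=\mu_1(G_1,1)$. □

For a numerical instance, take $K=2$, $\delta=\frac12$ and $c_1=c_2=8$. Arm 1 pays $0$, while arm 2 pays either always $11$ or always $-4$. The indices are $8$ and $28/3$, so the index recommends a switch. But switching yields at best $-1$, and staying yields $0$.

*Remark.* The error in BS occurs in Step 4 of their proof. There the product $D_j(G,k;m)=\prod_{i\ne j}\partial V_i(G_i,k;m)/\partial m$ is treated as unchanged by a play of arm $j$. It does not depend on $G_j$, but it does depend on the arm in use, which that play changes from $k$ to $j$. In the example, the factor for arm 1 changes from $\mathbf 1\{m\ge c_1\}$ to $\mathbf 1\{m\ge0\}$ when arm 2 is played.

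### 3.4. Optimality When the Arm in Use Has the Highest Index

**Theorem 1′.** *Suppose that at the state $(x,j)$ we have $\mu_j(x_j,j)=\max_k\mu_k(x_k,j)$. Then arm $j$ is optimal, and every optimal arm attains this maximum.*

**Proof.** Call the state $(x^*,1)$. As before, we may assume that $\mu_1(x_1^*,1)=0$. We first convert the cost of leaving an arm into a cost of entering it. Put $u(x,j)=V(x,j)+c_j$, and define

$$g_k(x_k,j)=r_k(x_k)+(1-\delta)c_k-c_k\mathbf 1\{j\ne k\},$$

$$T_kf(x,j)=g_k(x_k,j)+\delta P_kf(x,k).$$

Substitution in (3.1) shows that $T_k$ maps $f(x,j)+c_j$ to $L_kf(x,j)+c_j$. Hence $u=\max_kT_ku$, and the maximizers are the optimal arms. Since $g_k(x_k,j)\ge g_k(x_k,1)-c_1$ for every $k$,

$$u(x,j)\ge u(x,1)-c_1. \tag{3.4}$$

*Step 1: The other arms.* Let $q_k(x_k,j)=L_kV_k(x_k,j;0)+c_j$. Then $V_k(x_k,j;0)+c_j=q_k^+(x_k,j)$, so $q_k=T_kq_k^+$. By (3.3), $q_k$ has the sign of $\mu_k$. The form of $T_k$ gives

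$$q_k(x_k,j)=q_k(x_k,k)-c_k\mathbf 1\{j\ne k\}. \tag{3.5}$$

Put $S(x,j)=\sum_{k\ne1}q_k^+(x_k,j)$, so that $S(x^*,1)=0$. By (3.5), $S(x,1)\le S(x,j)$. Also by (3.5), for $k\ne1$,

$$T_kS(x,j)=q_k(x_k,j)+\delta\sum_{i\ne1,k}q_i^+(x_i,k)\le S(x,j)-q_k^-(x_k,j). \tag{3.6}$$

*Step 2: The bound.* Let $w(x_1)=q_1^+(x_1,1)$ and $C=\{x\mid q_1(x_1,1)\ge0\}$. Define $\tau$, $B$ and $b$ from $C$ as in section 2.3, with $B$ leaving the argument $j$ fixed. Set

$$F=w+Bu+(1-b)S.$$

For $x\notin C$, $F=u$. For $x\in C$, the calculations (2.5) and (2.6), with (3.6) in place of (2.3), give

$$T_1F(x,1)=F(x,1)-(1-\delta)S(x,1),$$

$$T_kF=\delta w+BT_ku+(1-b)T_kS\le F-(1-b)q_k^-\qquad(k\ne1). \tag{3.7}$$

The one new case is a switch into arm 1. For $x\in C$ and $j\ne1$,

$$T_1F(x,j)=T_1F(x,1)-c_1\le F(x,1)-c_1\le F(x,j).$$

The last inequality follows from (3.4), $b\le1$ and $S(x,1)\le S(x,j)$.

*Step 3: Comparison.* Let $d=\sup(u-F)$. For $x\in C$, we have $u-F\le\max_k(T_ku-T_kF)\le\delta d$. For $x\notin C$, we have $u-F=0$. Hence $u\le F$ everywhere.

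*Step 4: Conclusion.* Iterating as before gives $w=E\sum_{t<\tau}\delta^tg_1(x_1(t),1)$. So when $j=1$, the function $w+Bu$ equals $c_1$ plus the payoff from keeping arm 1 until $\tau$ and playing optimally afterwards. At $(x^*,1)$ this strategy begins with arm 1, and $S=0$. At that state, therefore,

$$u\le F=w+Bu\le T_1u\le u,$$

and arm 1 is optimal. If $\mu_k(x_k^*,1)<0$, then (3.7) gives $T_ku\le T_kF<F=u$ there, so arm $k$ is not optimal. □

*Remark.* An arm that ties with the arm in use need not be optimal. In Case I with $K=2$, replace $h$ by $2c_1+c_2-\delta c_1$. Then $\pi(c_1)=c_1$, so the two indices are equal. But $\pi(0)<c_1$, so switching is strictly worse than staying.

## 4. Bandit Problems with Stochastic Termination

In the second model of BS there are no switching costs. After each play, arm $k$ fails with probability $\lambda_k\in[0,1]$. Failure is observed, and a failed arm pays $a_k$ at every later play. An idle arm cannot fail.

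The state of arm $k$ is $\alpha_k=(G_k,s_k)$, where $s_k=1$ records failure. At $(G_k,0)$, the expected reward is the mean under $G_k$. A play then replaces $G_k$ by the posterior and sets $s_k=1$ with probability $\lambda_k$. The states $(G_k,1)$ are absorbing, with reward $a_k$. Let $\mu_k(\alpha_k)$ be the index of section 2.3 for this arm.

**Theorem 2** (Banks and Sundaram, 1991). *At every state $\alpha$, the optimal arms are exactly those that maximize $\mu_k(\alpha_k)$.*

**Proof.** Each arm has bounded measurable rewards, follows its own Markov kernel when played, and is otherwise at rest. These are the assumptions of section 2.1, under which Theorem 0 was proved. □

BS also announce an index theorem for the model with both failures and switching costs. That model includes the case in which every $\lambda_k$ is zero, so the counterexamples of section 3 apply to it. Theorem 1′ holds for it as stated.

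## References

Asawa, M. and D. Teneketzis (1996) Multi-Armed Bandits with Switching Penalties, *IEEE Transactions on Automatic Control* 41, 328–348.

Banks, J.S. and R.K. Sundaram (1991) Two Index Theorems for Bandit Problems, Working Paper No. 278, Rochester Center for Economic Research.

Banks, J.S. and R.K. Sundaram (1994) Switching Costs and the Gittins Index, *Econometrica* 62, 687–694.

Berry, D. and B. Fristedt (1985) *Bandit Problems: Sequential Allocation of Experiments*, Chapman and Hall, London.

Blackwell, D. (1965) Discounted Dynamic Programming, *Annals of Mathematical Statistics* 36, 226–235.

Gittins, J. and D. Jones (1974) A Dynamic Allocation Index for the Sequential Design of Experiments, in *Progress in Statistics* (J. Gani et al., eds.), North-Holland, Amsterdam.

Niño-Mora, J. (2008) A Faster Index Algorithm and a Computational Study for Bandits with Switching Costs, *INFORMS Journal on Computing* 20, 255–269.

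Scully, Z. and A. Terenin (2025) The Gittins Index: A Design Principle for Decision-Making Under Uncertainty, arXiv:2506.10872.

Tsitsiklis, J.N. (1986) A Lemma on the Multiarmed Bandit Problem, *IEEE Transactions on Automatic Control* 31, 576–577.

Tsitsiklis, J.N. (1994) A Short Proof of the Gittins Index Theorem, *Annals of Applied Probability* 4, 194–199.

Weber, R. (1992) On the Gittins Index for Multiarmed Bandits, *Annals of Applied Probability* 2, 1024–1033.

Whittle, P. (1980) Multi-Armed Bandits and the Gittins Index, *Journal of the Royal Statistical Society, Series B* 42, 143–149.

Whittle, P. (1982) *Optimization over Time: Dynamic Programming and Stochastic Control*, Vol. I, Wiley, New York.
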